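\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,bm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\def\RR{\mathbb R}
\def\LL{\mathcal L}
\def\EE{\mathcal E}
\def\BB{\mathcal B}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\GG{\mathcal G}
\def\MM{\mathcal M}
\def\nn{\mathcal N}
\def\ii{\mathcal I}
\def\W{\bm W}
\def\U{\bm U}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Minimum energy training of linear Graph Neural Networks\\ by vanishing weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
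\maketitle

\begin{abstract}
The training loss of a linear Graph Neural Network (GNN) has many global minimizers, and one would like to find those whose weights have the least total energy. Gradient flow misses them from almost every initialization, and constant weight decay creates spurious local minima. We show that weight decay of strength $c/t$ at time $t$ avoids both obstacles. For a network with $H\ge2$ layers and $\frac1{H+1}<c\le\frac1{H-1}$, gradient flow converges from almost every initialization to a global minimizer of minimum energy. This holds for every graph, shift operator, feature matrix and choice of hidden dimensions, and for almost all labels. The bound $\frac1{H-1}$ is sharp: for every larger $c$, an open set of initializations collapses to zero. From the identity initialization with zero first layer, we prove convergence for all labels and all $0<c\le\frac1{H-1}$. For $H\ge3$, the almost everywhere result also holds for gradient descent with a small constant stepsize.
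\end{abstract}

\section{Introduction}

Deep networks are trained by gradient methods on non-convex objectives with many global minimizers. A theory of training has to explain why such a method reaches a global minimizer, and which one it selects. Linear networks are the standard setting for these questions, because they retain the layered parametrization that makes both of them difficult.

Graph neural networks combine such layers with aggregation along the edges of a graph \cite{kipf}. In a linear GNN with $H$ layers, the aggregated features are multiplied by a product of $H+1$ weight matrices. These features may be rank deficient on the labeled nodes, and then different global minimizers can make different predictions on the unlabeled ones. Patel, Savostianov and Schaub \cite{patel} proved exponential convergence of the loss from a sufficiently large structured initialization. They also asked how training can be made to select a global minimizer whose weights have the least total energy. Their sufficient condition requires an exactly balanced initialization, aligned with the data, together with an inequality which they point out is infeasible.

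There are two obstacles. Gradient flow conserves the imbalance between consecutive layers, whereas weights of minimum energy are balanced. Weight decay removes the imbalance, but for $H\ge2$ it turns low-rank saddle points into local minima. Can weight decay be switched off slowly enough to balance the network, yet fast enough not to trap it? Does the right schedule depend on the graph? We show that a schedule depending only on the depth succeeds from almost every initialization, and we determine how strong it may be.

\paragraph{Background and related works.}
The square loss of a linear network has no spurious local minima \cite{baldi,kawaguchi}, also for rank deficient inputs \cite{lejay}. With three or more weight matrices it has non-strict saddle points, at which the Hessian has no negative eigenvalue \cite{kawaguchi,achour}. The stable manifold argument of Lee et al.\ \cite{lee} does not apply to these points. For full rank data, gradient flow converges to a critical point \cite{chitour,bah}, and Chitour et al.\ \cite{chitour} conjectured that the limit is almost always a global minimizer. Global convergence has been proved for special initializations \cite{wu,xu,patel} and for two weight matrices \cite{bah,zhang}. Our results concern a different flow, and neither assume nor imply that conjecture. The conservation of imbalance appears in \cite{arora}. Solutions of minimum norm have been obtained, in special cases, in the limit of vanishing initialization \cite{yun}.

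With constant weight decay and at least three weight matrices, the origin is a local minimizer \cite{ziyin}. For whitened data, Chen et al.\ \cite{chen} classify the critical points, including the spurious local minima; see also \cite{kamber}. Lindsey and Menon \cite{lindsey} study the balancing effect of the regularizer. Boursier et al.\ \cite{boursier} show that, as a constant weight decay tends to zero, training first follows the unregularized flow and then decreases the norm along the manifold of critical points that this flow has reached.

For a convex objective, a vanishing Tikhonov term $\lambda(t)$ selects the minimizer of least norm whenever $\int\lambda=\infty$ \cite{attouch,cominetti}. In a deep network a second condition appears, and it points in the opposite direction. The resulting critical constant is reminiscent of Hajek's theorem on simulated annealing \cite{hajek}. Our tools are the \L ojasiewicz inequalities, center manifolds and Liouville's formula. We also use the familiar rescaling that trades weight decay for a time-dependent learning rate; compare \cite{liarora}.

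\paragraph{Contributions.} We consider training with weight decay $\lambda(t)=c/t$.
\begin{itemize}
\item For $\frac1{H+1}<c\le\frac1{H-1}$ and generic labels, gradient flow converges from almost every initialization to a global minimizer of minimum energy (Theorem~\ref{thm:main}). Bottleneck layers and rank deficient data are allowed. The main step is to show that non-strict saddle points are avoided. The weight decay sets a shrinking scale around such a point, and on that scale the flow preserves volume up to a bounded factor.
\item The upper bound on $c$ is sharp. More generally, we give two necessary conditions on an arbitrary schedule, and they exclude every power law other than $1/t$ (Theorem~\ref{thm:necessary}).
\item From the explicit initialization used in \cite{patel}, at any scale, the flow converges to a solution of minimum energy for all labels and all $0<c\le\frac1{H-1}$ (Theorem~\ref{thm:zas}).
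\item For $H\ge3$, the almost everywhere convergence extends to gradient descent (Theorem~\ref{thm:gd}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prelim} sets up the problem and collects facts on matrix products. Section~\ref{sec:flow} proves the main theorem. Section~\ref{sec:sharp} treats the sharpness of the schedule and the explicit initialization, and Section~\ref{sec:gd} treats gradient descent.

\section{Preliminaries and problem setup}\label{sec:prelim}

Both $\|\cdot\|$ and $|\cdot|$ denote the Euclidean (Frobenius) norm. The letter $C$ denotes constants that may change from line to line. ``Null'' and ``almost every'' refer to Lebesgue measure.

\subsection{Graphs and Graph Neural Networks}

\paragraph{The model.}
Let $G$ be a graph on $n$ nodes with shift operator $S\in\RR^{n\times n}$, for instance its adjacency matrix or a Laplacian. Let $X\in\RR^{d_x\times n}$ be the feature matrix, $\ii$ a set of $\bar n$ labeled nodes, and $Y\in\RR^{d_y\times\bar n}$ the label matrix.

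\begin{defin}[Linear GNN]
A linear GNN with $H\ge1$ layers computes $W_{H+1}X_H$, where $X_0=X$ and $X_\ell=W_\ell X_{\ell-1}S$ for $1\le\ell\le H$. Here $W_\ell\in\RR^{d_\ell\times d_{\ell-1}}$, $d_0=d_x$ and $d_{H+1}=d_y$.
\end{defin}

We write $N=H+1$ and $\W=(W_1,\dots,W_N)$. We put $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and $W=W_{N:1}$. Let $Z=(XS^H)_{*\ii}$ consist of the columns of $XS^H$ indexed by $\ii$, and let $r\ge1$ be its rank. The loss and the energy are
\[
\LL(\W)=\frac1m\|WZ-Y\|^2,\qquad \EE(\W)=\sum_{\ell=1}^N\|W_\ell\|^2,\qquad m=\bar nd_y .
\]
With $\tilde\LL_H=\min\LL$, the \emph{minimum energy problem} is
\begin{equation}\label{eq:P}
\tilde\EE_H=\min\big\{\EE(\W):\ \LL(\W)=\tilde\LL_H\big\}.
\end{equation}
Without a bottleneck, this is the problem of \cite[Section 4]{patel}. We study gradient flow with weight decay $\lambda(t)\ge0$,
\begin{equation}\label{eq:flow}
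\dot\W=-\nabla\LL(\W)-\lambda(t)\W,\qquad t\ge t_0>0,
\end{equation}
and we put $\Lambda(t)=\int_{t_0}^t\lambda$.

\paragraph{Assumption (G).}
The matrix $YZ^\dagger Z$ has $\rho=\min\{d_y,r\}$ distinct non-zero singular values.

\medskip
This is the usual genericity condition \cite{baldi,kawaguchi,achour}, adapted to rank deficient data. For any $S$, $X$ and $\ii$ it holds for almost every $Y$. For $d_y=1$ it only says that $YZ^\top\ne0$. We say explicitly when it is used.

\paragraph{Reduction to full row rank.}
In a suitable orthonormal basis, the last $d_x-r$ rows of $Z$ vanish. The corresponding columns of $W_1$ do not enter the loss, so they vanish at every solution of \eqref{eq:P}. Under \eqref{eq:flow} they are multiplied by $e^{-\Lambda(t)}$ and do not affect the other weights. In all convergence proofs we therefore delete them and assume $d_0=r$. Then $\Sigma=\frac2mZZ^\top$ is positive definite. With $W^*=YZ^\dagger$ and $E=(W-W^*)\Sigma$, we have
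\begin{equation}\label{eq:grad}
\LL(\W)=\LL_1(W):=\text{const}+\tfrac12\|(W-W^*)\Sigma^{1/2}\|^2,\qquad
\nabla_\ell\LL=W_{N:\ell+1}^\top E\,W_{\ell-1:1}^\top .
\end{equation}

\subsection{Preliminaries on matrix theory}

The two lemmas below are essentially known \cite{baldi,arora,bah}. We include short proofs. The \emph{imbalance} $\BB=\BB(\W)$ is the collection of the matrices
\[
\BB_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top,\qquad 1\le\ell\le N-1,
\]
and $\W$ is \emph{balanced} if $\BB=0$. Let $\CC$ be the set of balanced critical points of $\LL$.

\begin{lemma}\label{lem:bal}
\begin{enumerate}
\item If $\W$ is balanced and $W$ has rank $k$, then in suitable orthonormal bases of the spaces $\RR^{d_\ell}$ every $W_\ell$ equals $\diag(\bar D,0)$, with the same positive diagonal $k\times k$ matrix $\bar D$. In particular, $\EE(\W)=N\sum_i\sigma_i(W)^{2/N}$.
\item $\W$ has minimum energy among the collections with the same product if and only if it is balanced.
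\item $\|\W\|\le C\big(\|W\|^{1/N}+\|\BB\|^{1/2}\big)$ for all $\W$.
\item Along \eqref{eq:flow}, $\dot\BB=-2\lambda\BB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\BB_\ell=0$, the left singular vectors of $W_\ell$ are right singular vectors of $W_{\ell+1}$ with the same singular values. Start from a singular value decomposition of $W_1$ and proceed by induction.

(ii) A minimizer exists by compactness. Replacing $(W_\ell,W_{\ell+1})$ by $(e^{s\omega}W_\ell,W_{\ell+1}e^{-s\omega})$ preserves the product, and the derivative of $\EE$ at $s=0$ is $-2\langle\omega,\BB_\ell\rangle$. So minimizers are balanced. By (i), all balanced collections with a given product have the same energy.

(iii) The bracket is continuous and positively homogeneous of degree one. By (i), it is positive on the unit sphere.

(iv) This follows from the identity $\nabla_\ell\LL\;W_\ell^\top=W_{\ell+1}^\top\nabla_{\ell+1}\LL$.
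\end{proof}

Under (G), the matrix $A=W^*\Sigma^{1/2}$ has singular values $s_1>\dots>s_\rho>0$. For $J\subseteq\{1,\dots,\rho\}$, let $P_J$ be the orthogonal projection onto the left singular vectors indexed by $J$, and put $W^J=P_JW^*$. Let
\[
k_*=\min\{r,d_1,\dots,d_N\},\qquad W^{\rm opt}=W^{\{1,\dots,k_*\}}.
\]
By the Eckart--Young theorem, $\W$ minimizes $\LL$ if and only if $W=W^{\rm opt}$. Hence the solutions of \eqref{eq:P} are the balanced collections with product $W^{\rm opt}$.

\begin{lemma}\label{lem:crit}
Assume \textup{(G)}. At a critical point of $\LL$ we have $EW^\top=0$, $W^\top E=0$ and $W=W^J$ for some $J$. Let $k=|J|$. Then $W^J$ is a critical point of $\LL_1$ on the manifold of matrices of rank $k$. Its Hessian there is positive definite if $J=\{1,\dots,k\}$, and has a negative eigenvalue otherwise.
\end{lemma}

\begin{proof}
We have $EW^\top=\nabla_N\LL\,W_N^\top=0$ and $W^\top E=W_1^\top\nabla_1\LL=0$. So $W\Sigma^{1/2}$ and $A-W\Sigma^{1/2}$ have orthogonal row spaces and orthogonal column spaces. Their singular value decompositions add up to that of $A$, which is unique. Thus $W=W^J$.

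In singular bases write $A=\diag(A_1,A_2)$ with $A_1=\diag(s_i)_{i\in J}$. The matrices of rank $k$ near $W^J\Sigma^{1/2}$ have the form
$\left(\begin{smallmatrix}A_1+F&B\\ B'&B'(A_1+F)^{-1}B\end{smallmatrix}\right)$.
Their squared distance to $A$ has no linear term, and its quadratic term is
\[
\|F\|^2+\|B\|^2+\|B'\|^2-2\sum_{i\in J}\ \sum_{j\le\rho,\ j\notin J}\frac{s_j}{s_i}B'_{ji}B_{ij}.
\]
This form is positive definite if all the ratios $s_j/s_i$ are less than $1$, and indefinite if one of them exceeds $1$.
\end{proof}

\section{Convergence analysis of gradient flow training}\label{sec:flow}

The following is the main result of the article.

\begin{thm}\label{thm:main}
Consider a linear GNN with $H$ layers and arbitrary hidden dimensions, on any graph, with data satisfying \textup{(G)}. Let $t_0>0$ and $\lambda(t)=c/t$, where
\begin{equation}\label{eq:window}
\frac1{H+1}<c\le\frac1{H-1}
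\end{equation}
if $H\ge2$, and $c>0$ is arbitrary if $H=1$. Then for almost every initialization $\W(t_0)$, the flow \eqref{eq:flow} converges to a solution of the minimum energy problem \eqref{eq:P}. Moreover, as $t\to\infty$,
\[
\LL(\W(t))-\tilde\LL_H=O(t^{-2}),\qquad \big|\EE(\W(t))-\tilde\EE_H\big|=O(t^{-1}+t^{-2c}).
\]
\end{thm}

In particular, the schedule $\lambda(t)=1/(Ht)$ works at every depth, with probability one for any random initialization that has a density. The proof relies on two classical results.

\begin{thm}[\L ojasiewicz; see {\cite[Section 6]{bierstone}}]\label{thm:loj}
Let $F$ be a real polynomial, $\mathcal K$ a compact set and $F_0\in\RR$. There are $C,\kappa>0$ and $p\in(1,2)$ such that $|F-F_0|\le C\|\nabla F\|^p$ at all points of $\mathcal K$ where $|F-F_0|$ is sufficiently small. If $F^{-1}(F_0)\neq\emptyset$, then also $\dist(x,F^{-1}(F_0))\le C|F(x)-F_0|^\kappa$ on $\mathcal K$.
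\end{thm}

We call a point \emph{trapped} in a set if its forward orbit stays in that set.

\begin{thm}[Center manifolds; see \cite{fenichel}, {\cite[Chapter 5]{shilnikov}}]\label{thm:cm}
Let $0$ be an equilibrium of a smooth vector field.
\begin{enumerate}
\item There are a neighborhood $\nn$ of $0$ and a $C^1$ manifold, tangent at $0$ to the center-stable subspace, that contains every point trapped in $\nn$.
\item Suppose that the linearization has no unstable eigenvalue, and let $q\ge2$ be an integer. There are a neighborhood $\nn$, a locally invariant $C^q$ manifold $\MM$ tangent at $0$ to the center subspace, and a $C^1$ retraction $\pi:\nn\to\MM$ with the following property. If $x(t)$ is a forward orbit in $\nn$, then $\pi(x(t))$ is an orbit, and $|x(t)-\pi(x(t))|$ decays exponentially.
\end{enumerate}
Both statements also hold at a fixed point of a smooth local diffeomorphism.
\end{thm}

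The proof of Theorem~\ref{thm:main} has three parts.
\begin{itemize}
\item Every trajectory converges to a point of $\CC$.
\item Near a point of $\CC$, the weights split into a learned block and a small block $V$. At a non-strict saddle, $t^cV$ asymptotically follows the gradient flow of a multilinear function $f$. This flow runs for an infinite time because $c\le\frac1{H-1}$. So a trapped trajectory must approach the null set $\{f=0\}$.
\item A multilinear function is harmonic, so its gradient flow preserves volume. The correction to the divergence is integrable because $c>\frac1{H+1}$. Hence only a null set can be trapped.
\end{itemize}

\subsection{Convergence to a balanced critical point}

\begin{lemma}\label{lem:conv}
Let $\lambda(t)=c/t$ with any $c>0$. Every solution of \eqref{eq:flow} is global and bounded, $\LL(\W(t))$ has a limit $\LL_\infty$, and
\begin{equation}\label{eq:weighted}
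\int_{t_0}^\infty t\,\|\dot\W\|^2\,dt<\infty .
\end{equation}
If $\EE$ takes finitely many values on $\CC_\infty=\CC\cap\{\LL=\LL_\infty\}$, then $\W(t)$ converges to a point of $\CC_\infty$. This is always the case under \textup{(G)}.
\end{lemma}

\begin{proof}
The function $F(t)=\LL+\frac c{2t}\EE$ is non-increasing along the solution, so $W$ is bounded. Since $\BB(t)=(t_0/t)^{2c}\BB(t_0)$, Lemma~\ref{lem:bal}(iii) shows that $\W$ is bounded. Hence the solution is global, and $\LL$ and $F$ have the same limit $\LL_\infty$. Put
\[
u=t(F-\LL_\infty)=t(\LL-\LL_\infty)+\tfrac c2\EE\ge0,\qquad\text{so that}\qquad \dot u=\LL-\LL_\infty-t\|\dot\W\|^2 .
\]
For large $t$, Theorem~\ref{thm:loj} and Young's inequality give
\begin{equation}\label{eq:young}
|\LL-\LL_\infty|\le C\big(\|\dot\W\|+t^{-1}\big)^p\le\tfrac14t\|\dot\W\|^2+Ct^{-p},
\end{equation}
where we used $p/(2-p)\ge p$. So for a suitable $C'$, the function $\tilde u=u+C't^{1-p}\ge0$ satisfies $\dot{\tilde u}\le-\frac12t\|\dot\W\|^2$. This proves \eqref{eq:weighted}, and $\tilde u$ decreases to a limit $\tilde u_\infty$.

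By \eqref{eq:weighted}, for large $i$ there is $\hat t_i\in[2^i,2^{i+1}]$ with $\|\dot\W(\hat t_i)\|\le C2^{-i}$. At these times,
\[
\|\nabla\LL\|\le C2^{-i},\qquad |\LL-\LL_\infty|\le C2^{-pi},\qquad \|\BB\|\le C2^{-2ci}.
\]
The set $\CC_\infty$ is the zero set of $\|\nabla\LL\|^2+(\LL-\LL_\infty)^2+\|\BB\|^2$. It is therefore non-empty, and Theorem~\ref{thm:loj} gives $\dist(\W(\hat t_i),\CC_\infty)\le C2^{-\kappa i}$ for some $0<\kappa\le p-1$. So $\tilde u(\hat t_i)$ is within $C2^{-\kappa i}$ of the set $\frac c2\EE(\CC_\infty)$. If this set is finite, it follows that $\tilde u(\hat t_i)-\tilde u_\infty\le C2^{-\kappa i}$. By the Cauchy--Schwarz inequality,
\[
\int_{2^{i+1}}^{2^{i+2}}\|\dot\W\|\,dt\le\Big(\log2\int_{\hat t_i}^\infty t\|\dot\W\|^2dt\Big)^{1/2}\le C2^{-\kappa i/2}.
\]
The trajectory thus has finite length, and its limit lies in $\CC_\infty$. The last assertion follows from Lemmas~\ref{lem:bal}(i) and \ref{lem:crit}.
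\end{proof}

\subsection{Coordinates near a balanced critical point}

Assume (G) for the rest of this section. Fix $\bar\W\in\CC$ with product $W^J$, and let $k=|J|$. We use the bases of Lemma~\ref{lem:bal}(i) and split every matrix into blocks after its $k$-th row and column. Some blocks may be empty; for $k=0$, only the lower right block is present. By Lemma~\ref{lem:crit}, the value of $E$ at $\bar\W$ has the form $\diag(0,\bar E)$. Its rank is $\rho-k$, so the $(d_N-k)\times(d_0-k)$ matrix $\bar E$ has full rank.

Near $\bar\W$, write
\begin{equation}\label{eq:chart}
W_\ell=T_\ell\Delta_\ell T_{\ell-1}^{-1},\qquad
\Delta_\ell=\begin{pmatrix}D_\ell&0\\0&V_\ell\end{pmatrix},\quad
T_\ell=\begin{pmatrix}I&\beta_\ell\\ \alpha_\ell&I\end{pmatrix},\quad \alpha_0=0,\ \beta_N=0 .
\end{equation}
At $\bar\W$ this gives
$dW_\ell=\left(\begin{smallmatrix}dD_\ell&-\bar D\,d\beta_{\ell-1}\\ d\alpha_\ell\,\bar D&dV_\ell\end{smallmatrix}\right)$.
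So $h=(\alpha,\beta,D)$ and $V=(V_1,\dots,V_N)$ together are analytic coordinates. Put $z=(\alpha_N,\beta_0,D_{N:1}-\bar D^N)$. The product telescopes to
\begin{equation}\label{eq:product}
W=M(z)+\diag(0,V_{N:1}),\qquad M(z)=T_N\diag(D_{N:1},0)\,T_0^{-1},
\end{equation}
and $M$ parametrizes the matrices of rank $k$ near $W^J$. Let $Q$ be the Hessian of $\LL_1\circ M$ at $z=0$, and let
\[
f(V)=\langle\bar E,V_N\cdots V_1\rangle .
\]

Let $b$ collect the independent entries of the first $k$ rows of the symmetric matrices $\BB_\ell$. The upper right block of $\Gamma_\ell=T_\ell^\top T_\ell$ is $\gamma_\ell=\beta_\ell+\alpha_\ell^\top$. We put
\[
\gamma=\sum_{\ell=1}^{N-1}|\gamma_\ell|,\qquad \nu=|z|+|V|^N,\qquad K_\ell=I+\alpha_\ell\alpha_\ell^\top\ \ (0<\ell<N),\qquad K_0=I,\ K_N=I.
\]
A dot on a function of $\W$ denotes its derivative along $\U=-\nabla\LL(\W)-\lambda\W$.

\begin{lemma}\label{lem:coord}
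There is a vector $\theta$ of affine functions of $h$, containing the entries of $\alpha_1,\dots,\alpha_{N-1}$, such that $(\theta,b,V,z)$ are analytic coordinates centered at $\bar\W$. Near $\bar\W$ the following hold.
\begin{enumerate}
\item $\LL$ depends only on $(z,V)$, and $\LL=\LL(\bar\W)+\frac12z^\top Qz+f(V)+O(|z|^3+\nu|V|^N)$. Moreover, $\partial_z\LL=Qz+O(|z|^2+|V|^N)$ and $\partial_V\LL=O(|V|^{N-1})$.
\item $\CC=\{b=0,\,V=0,\,z=0\}$. On $\CC$, the gradients of the entries of $h$ are orthogonal to those of the entries of $V$.
\item $\gamma=O(|b|+|V|^2+|V||z|)$.
\item $\dot V_\ell=-K_\ell^{-1}\nabla_\ell f(V)K_{\ell-1}-\lambda V_\ell+O\big((\gamma+\nu)|V|^{N-1}+\gamma\nu+|V||\dot h|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The differentials of $\alpha_1,\dots,\alpha_{N-1}$, $V$ and $z$ are independent at $\bar\W$. We check that $db$ is onto on their common kernel. The upper right block of $d\BB_\ell$ is $-\bar D^2(d\beta_\ell+d\alpha_\ell^\top)$, which can be prescribed by choosing $d\beta_\ell$. For the upper left blocks, take $dD_\ell=\omega_\ell\bar D-\bar D\omega_{\ell-1}$, with $\omega_\ell$ symmetric and $\omega_0=\omega_N=0$. Then $dz=0$ and
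\[
\sum_\ell\big\langle\omega_\ell,(d\BB_\ell)_{11}\big\rangle=-2\sum_\ell|dD_\ell|^2,
\]
which is negative unless $\omega=0$. So $\omega\mapsto((d\BB_\ell)_{11})_\ell$ is injective, hence onto. We can therefore complete these functions to a coordinate system by affine functions of $h$.

(i) This follows from \eqref{eq:product} and \eqref{eq:grad}.

(ii) If $V=0$, then $W_\ell W_\ell^\top$ and $W_{\ell+1}^\top W_{\ell+1}$ are symmetric of rank $k$ with invertible upper left block. They are thus determined by their first $k$ rows. So all points with $b=0$ and $V=0$ are balanced, and by (i) they are critical if also $z=0$. Conversely, a point of $\CC$ near $\bar\W$ has product $W^J$ and factors of rank $k$, so $b$, $V$ and $z$ vanish there.

At a balanced point with $V=0$, the range of $W_\ell$ is orthogonal to the kernel of $W_{\ell+1}$. These spaces are spanned by the two block columns of $T_\ell$. Hence
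\begin{equation}\label{eq:gamma0}
\gamma=0\quad\text{on}\quad\{b=0,\ V=0\}.
\end{equation}
On $\CC$ we also have $\gamma_0=0$ and $\gamma_N=0$, so every $\Gamma_\ell$ is block diagonal. There, a variation of $V$ with $h$ fixed satisfies
\begin{equation}\label{eq:normal}
W_\ell^\top\,dW_\ell=0,\qquad dW_\ell\,W_\ell^\top=0 .
\end{equation}
It is thus normal to the matrices of rank $k$, while variations of $h$ at $V=0$ preserve the rank. So the Euclidean metric is block diagonal in the coordinates $(h,V)$, and so is its inverse.

(iii) On $\CC$, a variation of $V$ with $h$ fixed has $d\theta=0$, $dz=0$ and $d\gamma_\ell=0$, and it has $db=0$ by \eqref{eq:normal}. So $\partial_V\gamma_\ell=0$ on $\CC$ in the coordinates $(\theta,b,V,z)$. Together with \eqref{eq:gamma0}, Taylor's formula gives (iii).

(iv) Differentiating \eqref{eq:chart} shows that the lower right block of $T_\ell^{-1}\dot W_\ell T_{\ell-1}$ is $\dot V_\ell+O(|V||\dot h|)$. By \eqref{eq:grad},
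\[
T_\ell^{-1}\dot W_\ell T_{\ell-1}=-\lambda\Delta_\ell-\big(\Gamma_\ell^{-1}\Delta_{N:\ell+1}^\top\big)\,\hat E\,\big(\Delta_{\ell-1:1}^\top\Gamma_{\ell-1}\big),
\]
where $\hat E=T_N^\top ET_0^{-\top}=\diag(0,\bar E)+O(\nu)$. In the last product, the term $\diag(0,\bar E)$ contributes to the lower right block the matrix
\[
(\Gamma_\ell^{-1})_{22}\nabla_\ell f(V)(\Gamma_{\ell-1})_{22}=K_\ell^{-1}\nabla_\ell f(V)K_{\ell-1}+O\big((\gamma+|z|)|V|^{N-1}\big).
\]
The second block row of the first bracket is $O(\gamma+|V|^{N-\ell})$, and the second block column of the last bracket is $O(\gamma+|V|^{\ell-1})$, where $|V|^0=1$. So the rest of $\hat E$ contributes $O(\nu(\gamma+|V|^{N-1}))$.
\end{proof}

\subsection{Non-strict saddle points}\label{sec:nonstrict}

The flow with $\lambda=c/t$ is the restriction to $\lambda>0$ of the autonomous system
\begin{equation}\label{eq:ext}
\dot\W=\U(\W,\lambda),\qquad\dot\lambda=-\lambda^2/c .
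\end{equation}
In this subsection, $N\ge3$, $c$ satisfies \eqref{eq:window}, and $J=\{1,\dots,k\}$ with $k<k_*$. Then $Q$ is positive definite and $f$ is a non-zero polynomial.

For vector-valued functions $a,a'$ of $\W$, let $\GG^{aa'}$ be the matrix of inner products of their gradients. By Lemma~\ref{lem:coord}(i),
\begin{equation}\label{eq:adot}
\dot a=-\GG^{az}\partial_z\LL-\GG^{aV}\partial_V\LL+O(|\lambda|).
\end{equation}
Put $\xi=(\theta,b,V)$. In the linearization of \eqref{eq:ext} at $(\bar\W,0)$ we have $\dot\lambda=0$ and $\dot z=-\GG^{zz}Qz-\lambda e$ for some vector $e$, while $\dot\xi$ depends only on $(z,\lambda)$. The matrix $\GG^{zz}Q$ has positive eigenvalues. So there is no unstable eigenvalue, and the center subspace is $\{\GG^{zz}Qz+\lambda e=0\}$. Theorem~\ref{thm:cm}(ii) provides a $C^{N+2}$ manifold
\[
\MM=\{z=\zeta(\xi,\lambda)\},\qquad\zeta(0)=0,\quad\partial_\xi\zeta(0)=0 .
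\]
Its invariance implies
\begin{equation}\label{eq:inv}
\dot z=\partial_\xi\zeta\,\dot\xi+O(\lambda^2+\|\U\|^2)\quad\text{on }\MM .
\end{equation}
The term $\|\U\|^2$ is not needed for the flow; we include it for use in Section~\ref{sec:gd}. We regard functions on $\MM$ as functions of $(\xi,\lambda)$, and write $\dot\xi=\mathcal X(\xi,\lambda)$. Let $n_b$ and $n_V$ be the numbers of entries of $b$ and $V$, and let $\delta=|b|+|V|+|\lambda|$.

\begin{lemma}\label{lem:normalform}
On $\MM$, near the origin, we have $\U=O(|V|^{N-1}+|\lambda|\delta)$ and $\gamma=O(|b|+\delta|V|)$. Moreover,
\begin{align}
\dot V_\ell&=-K_\ell^{-1}\nabla_\ell f(V)K_{\ell-1}-\lambda V_\ell+R_\ell,\label{eq:V}\\
R&=O\big((|b|+|V|^2)|V|^{N-1}+|\lambda|(|b|+\delta|V|)\big),\label{eq:R}\\
\dv_\xi\mathcal X&=-(2n_b+n_V)\lambda+O\big((|b|+|V|^2)|V|^{N-2}+|\lambda|\delta\big).\label{eq:div}
\end{align}
\end{lemma}

\begin{proof}
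\emph{The size of $z$.} We have $\U=O(|z|+|V|^{N-1}+|\lambda|)$. Insert \eqref{eq:adot} for $a=z$ into \eqref{eq:inv}. Since $\GG^{zz}Q$ is invertible and $\partial_\xi\zeta$ is small, we obtain $z=O(|V|^{N-1}+|\lambda|)$. Consequently,
\[
\partial_\xi\zeta=O(\delta),\qquad \|\U\|+\nu=O(|V|^{N-1}+|\lambda|),\qquad\gamma=O(|b|+\delta|V|).
\]
Now let $\lambda=0$. By Lemma~\ref{lem:coord}(ii), $\GG^{zV}$ and $\GG^{hV}$ are $O(\delta)$. The same substitution then gives $z=O(\delta|V|^{N-1})$, and \eqref{eq:adot} gives $\dot h=O(\delta|V|^{N-1})$.

\emph{No drift along $\CC$.} Fix $\W_0\in\CC$ with coordinate $\theta$. Let $\W_\lambda$ be the point of $\MM$ with $(\xi,\lambda)=(\theta,0,0,\lambda)$, and let $\W'$ be its derivative at $\lambda=0$. Along this curve,
\[
\U=-\lambda w+O(\lambda^2),\qquad w=\nabla^2\LL(\W_0)\W'+\W_0 .
\]
By \eqref{eq:inv}, $w$ lies in $\ker dz$, which equals $\ker\nabla^2\LL(\W_0)$. This kernel is spanned by the tangent spaces of the manifolds $\{z=0,\,V_1=0\}$ and $\{z=0,\,V_2=0\}$. The product is constant on both, so $\W_0$ minimizes $\EE$ on both by Lemma~\ref{lem:bal}(ii). Hence $\W_0$ is orthogonal to the kernel. So is the range of the Hessian, and therefore $w=0$. Thus $\partial_\lambda\U$ and $\partial_\lambda\dot h$ vanish where $\delta=0$, which gives
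\begin{equation}\label{eq:hdot}
\U=O(|V|^{N-1}+|\lambda|\delta),\qquad\dot h=O\big(\delta|V|^{N-1}+|\lambda|\delta\big).
\end{equation}
Substituting these bounds in Lemma~\ref{lem:coord}(iv), and using $N\ge3$, proves \eqref{eq:V} and \eqref{eq:R}.

\emph{The divergence.} We have $\dot b=-2\lambda b$ exactly, which contributes $-2n_b\lambda$. The first term of \eqref{eq:V} contributes nothing, since the matrices $K_\ell$ depend only on $\theta$ and $\nabla_\ell f$ does not depend on $V_\ell$. The second term contributes $-n_V\lambda$.

Consider $R$ at $\lambda=0$. By \eqref{eq:R}, its $V$-derivatives of order at most $N-2$ vanish at $V=0$, and those of orders $N-1$ and $N$ vanish at $V=0$, $b=0$. Taylor's formula gives $\partial_VR|_{\lambda=0}=O((|b|+|V|^2)|V|^{N-2})$. At $b=0$ we have $R=O((|V|+|\lambda|)^3)$. So $\partial_\lambda\partial_VR$ vanishes where $\delta=0$, and $\partial_VR-\partial_VR|_{\lambda=0}=O(|\lambda|\delta)$.

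Finally, $\dot\theta$ obeys the bound on $\dot h$ in \eqref{eq:hdot}. That bound says that certain Taylor coefficients in $(b,V,\lambda)$ vanish for every $\theta$, so $\partial_\theta\dot\theta$ obeys it too. This proves \eqref{eq:div}.
\end{proof}

Fix a small compact neighborhood $\MM'$ of the origin in $\MM$.

\begin{lemma}\label{lem:trapped}
Along every orbit with $\lambda=c/t$ that is trapped in $\MM'$, the quantities $t^{2c}b$ and $t^cV$ are bounded, and $f(t^cV)\to0$.
\end{lemma}

\begin{proof}
The quantity $t^{2c}b$ is constant. By Lemma~\ref{lem:conv}, the orbit converges to a point of $\CC$. So $\delta\to0$, and each $K_\ell$ converges to some $\bar K_\ell$. Define
\[
v_\ell=t^c\,\bar K_\ell^{1/2}V_\ell\bar K_{\ell-1}^{-1/2},\qquad d\tau=t^{-c(N-2)}dt .
\]
Then $f(v)=f(t^cV)$. Since $c(N-2)\le1$, we have $\tau\to\infty$ and $\lambda=O(d\tau/dt)$. So \eqref{eq:V} and \eqref{eq:R} become
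\begin{equation}\label{eq:v}
\frac{dv}{d\tau}=-\nabla f(v)+o(1)(1+|v|)^{N-1}.
\end{equation}

We first show that $\nabla f(v)$ is large when $v$ is large. By \eqref{eq:chart},
\[
T_\ell^\top\BB_\ell T_\ell=\Delta_{\ell+1}^\top\Gamma_{\ell+1}\Delta_{\ell+1}-\Gamma_\ell\Delta_\ell\Gamma_{\ell-1}^{-1}\Delta_\ell^\top\Gamma_\ell .
\]
The left side is $O(t^{-2c})$. The lower right block of the right side is
\[
V_{\ell+1}^\top\bar K_{\ell+1}V_{\ell+1}-\bar K_\ell V_\ell\bar K_{\ell-1}^{-1}V_\ell^\top\bar K_\ell+o(|V|^2)+O(\gamma^2+\gamma|V|),
\]
and $\gamma=O(t^{-2c})+o(|V|)$. Multiplying on both sides by $t^c\bar K_\ell^{-1/2}$ shows that the imbalance of $v$ satisfies
\begin{equation}\label{eq:vbal}
\|\BB(v)\|\le C+o(1)|v|^2 .
\end{equation}
For a non-zero balanced collection $v$, Lemma~\ref{lem:bal}(i) gives $v_{N:2}\ne0$ and $v_{N-1:1}\ne0$. As $\bar E$ has full row rank or full column rank, one of $\nabla_1f=v_{N:2}^\top\bar E$ and $\nabla_Nf=\bar Ev_{N-1:1}^\top$ is then non-zero. By compactness of the unit sphere, homogeneity and \eqref{eq:vbal}, there are $r_0\ge1$ and $c_0>0$ such that, at late times, $|v|\ge r_0$ implies $|\nabla f(v)|\ge c_0|v|^{N-1}$. At such times \eqref{eq:v} gives, for some $c_1>0$,
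\begin{equation}\label{eq:excursion}
\frac{df}{d\tau}\le-c_1|v|^{2N-2},\qquad\Big|\frac{d|v|^N}{d\tau}\Big|\le-C\frac{df}{d\tau}.
\end{equation}

Suppose that $|v|\ge r_0$ at all late times. Then $f\to-\infty$, and eventually $d|f|/d\tau\ge c_2|f|^{2-2/N}$ with $c_2>0$. Since $N>2$, this forces blow-up at a finite $\tau$, which is impossible. So $|v|<r_0$ at arbitrarily late times. On a late excursion outside the ball of radius $r_0$, the function $f$ drops by at most $2\max_{|v|=r_0}|f|$. By \eqref{eq:excursion}, the variation of $|v|^N$ on the excursion is bounded by a constant. Hence $v$ is bounded.

Now fix $\varepsilon>0$. If $|f(v)|\ge\varepsilon$, Euler's identity $\langle\nabla f,v\rangle=Nf$ bounds $|\nabla f|$ from below. By \eqref{eq:v}, at late times $df/d\tau$ is then at most a negative constant. As $f(v)$ is bounded and $\tau\to\infty$, we conclude that eventually $|f(v)|\le\varepsilon$.
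\end{proof}

\begin{lemma}\label{lem:volume}
For each $t_1>0$, the set $\Omega$ of all $\xi$ such that $(\xi,c/t_1)$ is trapped in $\MM'$ is null.
\end{lemma}

\begin{proof}
The set $\Omega$ is closed. Let $\Psi_t$ map $\xi(t_1)$ to $\big(\theta(t),t^{2c}b(t),t^cV(t)\big)$. It is a diffeomorphism on a neighborhood of $\Omega$. Along an orbit starting in $\Omega$ we have $\delta=O(t^{-c})$, by Lemma~\ref{lem:trapped} and since $c\le1$. Liouville's formula and \eqref{eq:div} therefore give
\[
\frac d{dt}\log\det D\Psi_t=(2n_b+n_V)\frac ct+\dv_\xi\mathcal X=O\big(t^{-cN}+t^{-1-c}\big).
\]
This is integrable because $cN>1$. So at each point of $\Omega$, the determinant $\det D\Psi_t$ is bounded away from zero and $\Psi_t$ is bounded.

Suppose that $\Omega$ has positive measure. Then there are $L<\infty$ and a subset $\Omega'$ of positive measure on which $|\Psi_t|\le L$ and $\det D\Psi_t\ge1/L$ for all $t$. By Lemma~\ref{lem:trapped} and Egorov's theorem, we may also assume that $f(t^cV)\to0$ uniformly on $\Omega'$ along integer times. For every $\varepsilon>0$ and every sufficiently large integer $t$, we get
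\[
\frac{\operatorname{vol}\Omega'}L\le\operatorname{vol}\Psi_t(\Omega')\le\operatorname{vol}\big\{\xi:\ |\xi|\le L,\ |f(V)|\le\varepsilon\big\}.
\]
Since $f$ is a non-zero polynomial, the right side tends to zero with $\varepsilon$. This is a contradiction.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\W\in\CC$ have product $W^J\neq W^{\rm opt}$. We claim that $(\bar\W,0)$ has a neighborhood $\nn$ such that, for every $t_1>0$, the set
\begin{equation}\label{eq:trappedset}
\{\W:\ (\W,c/t_1)\text{ is trapped in }\nn\text{ under \eqref{eq:ext}}\}
\end{equation}
is null.

Suppose first that $J\ne\{1,\dots,k\}$ or $N=2$. Then $\nabla^2\LL(\bar\W)$ has a negative eigenvalue by Lemma~\ref{lem:coord}(i): either $Q$ has one, or $k<k_*$ and $f$ is a non-zero bilinear form. So the manifold of Theorem~\ref{thm:cm}(i) has positive codimension. The form $d\lambda$ vanishes on the unstable subspace, and hence is non-zero on the center-stable subspace. Near the equilibrium, the manifold is thus transverse to the slices $\{\lambda=\text{const}\}$ and meets each of them in a null set.

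Otherwise we are in the setting of Section~\ref{sec:nonstrict}. Let $\pi$ be the retraction of Theorem~\ref{thm:cm}(ii). Since $\pi$ is the identity on $\MM$, we can choose $\nn$ so small that $\pi(\nn)\subset\MM'$ and $\xi\circ\pi$ is a submersion on every slice of $\nn$. A trapped orbit and its projection are exponentially close, and both of their $\lambda$-components solve $\dot\lambda=-\lambda^2/c$. These components therefore coincide. So $\xi\circ\pi$ maps the set \eqref{eq:trappedset} into the null set $\Omega$ of Lemma~\ref{lem:volume}. Preimages of null sets under $C^1$ submersions are null, which proves the claim.

The non-optimal points of $\CC$ form a compact set, so finitely many of the neighborhoods $\nn$ cover it. A trajectory converging to such a point is trapped in one of them from some integer time $t_1$ on. The solution map from $t_0$ to $t_1$ is a diffeomorphism onto its image. Hence the initializations of these trajectories form a null set. By Lemma~\ref{lem:conv}, every other trajectory converges to a balanced collection with product $W^{\rm opt}$, that is, to a solution of \eqref{eq:P}.

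It remains to prove the rates. Use the coordinates \eqref{eq:chart} at the limit. As $k=k_*$, some $V_\ell$ is empty, so $\LL=\LL_1(M(z))$ with $Q$ positive definite. Near the limit we thus have
\[
\|W-W^{\rm opt}\|^2\le C(\LL-\tilde\LL_H),\qquad \LL-\tilde\LL_H\le C\|\nabla\LL\|^2 .
\]
Since $\dot\LL\le-\frac12\|\nabla\LL\|^2+Ct^{-2}$, Gr\"onwall's inequality gives $\LL-\tilde\LL_H=O(t^{-2})$, and so $W-W^{\rm opt}=O(t^{-1})$.

Next, $\BB=O(t^{-2c})$ implies $WW^\top=(W_NW_N^\top)^N+O(t^{-2c})$. By Weyl's inequality, it also implies that $\sigma_i(W_\ell)^2$ is independent of $\ell$ up to $O(t^{-2c})$. For $i>k_*$ this number vanishes for some $\ell$. For $i\le k_*$ we have $\sigma_i(W^{\rm opt})>0$, and so $\sigma_i(W_\ell)^2=\sigma_i(W^{\rm opt})^{2/N}+O(t^{-1}+t^{-2c})$. The columns of $W_1$ deleted in Section~\ref{sec:prelim} have energy $O(t^{-2c})$. Summing these estimates completes the proof.
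\end{proof}

\begin{rem}
The graph influences the constants in the two rates and the time spent near saddle points. It has no influence on the range \eqref{eq:window} or on the exponents. So the schedule can be chosen without knowing any singular value of $(XS^H)_{*\ii}$. Without a bottleneck, the limiting product is exactly $Y(XS^H)_{*\ii}^\dagger$, whatever the size of the initialization.
\end{rem}

\section{Admissible weight decay schedules}\label{sec:sharp}

In this section we show that the schedule of Theorem~\ref{thm:main} cannot be made stronger. We then determine all admissible constants $c$ for an explicit family of initializations. Assumption (G) is not used here.

\begin{thm}\label{thm:necessary}
Let $H\ge2$ and $YZ^\top\ne0$, and let $\lambda\ge0$ be any continuous schedule.
\begin{enumerate}
\item If $\int_{t_0}^\infty\lambda<\infty$, then no unbalanced initialization converges to a solution of \eqref{eq:P}.
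\item If $\int_{t_0}^\infty e^{-(H-1)\Lambda(t)}dt<\infty$, then all initializations in some ball around $0$ converge to $0$, which does not minimize $\LL$.
\end{enumerate}
In particular, the schedule $\lambda(t)=ct^{-a}$ with $c>0$ can solve \eqref{eq:P} from almost every initialization only if $a=1$ and $c\le\frac1{H-1}$.
\end{thm}

\begin{proof}
(i) We have $\BB(t)=e^{-2\Lambda(t)}\BB(t_0)$, and solutions of \eqref{eq:P} are balanced.

(ii) On the unit ball, $\|\nabla\LL\|\le C\|\W\|^H$. So $x=e^\Lambda\|\W\|$ satisfies $\dot x\le Ce^{-(H-1)\Lambda}x$ as long as $x\le1$. If $x(t_0)$ is small, Gr\"onwall's inequality gives $x<1$ for all time. The hypothesis forces $\Lambda\to\infty$, so $\W\to0$. Zero is not a minimizer of $\LL$ because $YZ^\top\ne0$.

For a power law, (i) applies if $a>1$, and the balanced collections form a null set. Part (ii) applies if $a<1$, and also if $a=1$ and $c(H-1)>1$.
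\end{proof}

\begin{rem}
By (ii), no schedule that succeeds from almost every initialization can make the imbalance decay like $t^{-\kappa}$ with $\kappa>\frac2{H-1}$. The endpoint $c=\frac1{H-1}$ of Theorem~\ref{thm:main} attains the exponent $\frac2{H-1}$.
\end{rem}

The following initializations include those of \cite[Remark 3.3]{patel}, and are of the zero-asymmetric type introduced in \cite{wu}. They form a null set, so Theorem~\ref{thm:main} says nothing about them.

\begin{thm}\label{thm:zas}
Let $H\ge2$, $d_1\ge\dots\ge d_N$ and $\lambda(t)=c/t$. Let $W_1(t_0)=0$, and $W_\ell(t_0)=a_\ell\,[\,I\ \ 0\,]$ with $a_\ell>0$ for $2\le\ell\le N$. If $0<c\le\frac1{H-1}$, then for all data and all $a_\ell$ the flow converges to a solution of \eqref{eq:P}. If $c>\frac1{H-1}$ and $YZ^\top\neq0$, this fails whenever the $a_\ell$ are sufficiently small.
\end{thm}

The proof uses a bounded matrix function that moves against the residual $E$. It is a matrix analogue of the bounded mirror maps of deep diagonal networks \cite{woodworth}.

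\begin{proof}
The second assertion is Theorem~\ref{thm:necessary}(ii). For the first, split each hidden space after its first $d_y$ coordinates. By \eqref{eq:grad}, the flow preserves the block diagonal form of the initialization, and the gradient acts only on the upper left blocks. The remaining blocks decay like $t^{-c}$. We may therefore assume $d_1=\dots=d_N$.

Put $\epsilon=(t_0/t)^c$, $\tilde W_\ell=W_\ell/\epsilon$ and $a_1=0$. By Lemma~\ref{lem:bal}(iv),
\[
\tilde W_{\ell+1}^\top\tilde W_{\ell+1}=\tilde W_\ell\tilde W_\ell^\top+(a_{\ell+1}^2-a_\ell^2)I .
\]
By induction and the polar decomposition, $\tilde W_\ell=O_\ell(\tilde W_1\tilde W_1^\top+a_\ell^2I)^{1/2}O_{\ell-1}^\top$ for $\ell\ge2$, with orthogonal $O_\ell$ and $O_1=I$. Set $B=O_N\tilde W_1$. The product $\tilde W=\tilde W_{N:1}$ then equals $\prod_{\ell\ge2}(BB^\top+a_\ell^2I)^{1/2}B$, and
\begin{equation}\label{eq:e2e}
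\frac{d\tilde W}{dt}=-\epsilon^{H-1}\sum_{\ell=1}^N\ \prod_{j>\ell}(BB^\top+a_j^2I)\;E\;\prod_{j<\ell}(B^\top B+a_j^2I).
\end{equation}

For any matrix $F$, let $\DD(F)=\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$. The odd function $\varphi(x)=x\prod_{\ell\ge2}(x^2+a_\ell^2)^{1/2}$ is a diffeomorphism of $\RR$, and $\DD(\tilde W)=\varphi(\DD(B))$. Write $g[x,x']$ for the divided difference of a function $g$. By telescoping,
\[
\sum_{\ell=1}^N\prod_{j>\ell}(x^2+a_j^2)\prod_{j<\ell}(x'^2+a_j^2)=\frac{\varphi(x)^2-\varphi(x')^2}{x^2-x'^2}=\varphi[x,x']\,\varphi[x,-x'],
\]
which is symmetric in $x$ and $x'$. At a given time, take an orthonormal eigenbasis of $\DD(B)$, with eigenvalues $x_i$. In this basis, \eqref{eq:e2e} reads
\[
\Big(\frac d{dt}\DD(\tilde W)\Big)_{ij}=-\epsilon^{H-1}\varphi[x_i,x_j]\,\varphi[x_i,-x_j]\,\DD(E)_{ij}.
\]
Consider the bounded matrix $\chi=(\arctan\circ\varphi^{-1})(\DD(\tilde W))$. The Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia} says that the derivative of a matrix function multiplies the entries, in an eigenbasis, by its divided differences. Hence
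\[
\dot\chi_{ij}=-\epsilon^{H-1}\arctan[x_i,x_j]\,\varphi[x_i,-x_j]\,\DD(E)_{ij}.
\]
Let $\mu=\max\{|x_i|,|x_j|\}$ and $a_*=\min\{1,a_2,\dots,a_N\}$. Then $\arctan[x_i,x_j]\ge1/(1+\mu^2)$. Since $H\ge2$, we have $\varphi'(x)\ge a_*^H(1+x^2)$. Averaging this between $x_i$ and $-x_j$ gives $\varphi[x_i,-x_j]\ge a_*^H(1+\mu^2/4)$. Therefore
\[
\tfrac12a_*^H\epsilon^{H-1}\|E\|^2\le-\langle\DD(E),\dot\chi\rangle .
\]
Now integrate by parts. The matrices $\chi$ and $E$ are bounded, and $\|\dot E\|\le C\|\dot\W\|$. By \eqref{eq:weighted} and the Cauchy--Schwarz inequality,
\[
\int_{t_0}^t\epsilon^{H-1}\|E\|^2\le C+C\int_{t_0}^t\|\dot\W\|\le C+C\sqrt{\log(t/t_0)} .
\]
Since $c(H-1)\le1$, we have $\epsilon^{H-1}\ge t_0/t$, and so $\liminf\|E\|=0$. Thus $\LL_\infty=\LL_1(W^*)=\tilde\LL_H$. The set $\CC_\infty$ is then the set of solutions of \eqref{eq:P}, on which $\EE$ is constant. Lemma~\ref{lem:conv} completes the proof.
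\end{proof}

\section{Convergence analysis of gradient descent training}\label{sec:gd}

For a constant stepsize $\eta>0$, put $t_j=t_0+j\eta$ and $\lambda_j=c/t_j$, and consider the iteration
\begin{equation}\label{eq:gd}
\W^{(j+1)}=\W^{(j)}+\eta\,\U_j,\qquad\U_j=-\nabla\LL(\W^{(j)})-\lambda_j\W^{(j)} .
\end{equation}

\begin{thm}\label{thm:gd}
Let $H\ge3$, and assume \textup{(G)} and \eqref{eq:window}. For every $t_0>0$ and every ball of initializations there is $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$ and almost every $\W^{(0)}$ in the ball, the iteration \eqref{eq:gd} converges to a solution of \eqref{eq:P}.
\end{thm}

\begin{proof}
We follow Section~\ref{sec:flow} and control the second-order terms of each step. Note that $N\ge4$ and $2c\le1$. The reduction to full row rank applies as before.

\emph{Boundedness.} Let $F_j=\LL+\frac12\lambda_j\EE$. As $\BB$ is a quadratic map,
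\begin{equation}\label{eq:Bdisc}
\BB^{(j+1)}=(1-2\eta\lambda_j)\BB^{(j)}+\eta^2\BB(\U_j),\qquad\|\BB(\U_j)\|\le2\|\U_j\|^2 .
\end{equation}
Let $F^*$ and $B^*$ bound $F_0$ and $\|\BB\|$ on the given ball. The set $\mathcal K=\{\LL\le F^*,\ \|\BB\|\le B^*+1\}$ is compact by Lemma~\ref{lem:bal}(iii). Let $\mathcal O$ be an open ball containing all points within distance $1$ of $\mathcal K$. Choose $\eta_0$ so that $\eta_0\le t_0$, $4\eta_0F^*\le1$, and, on $\mathcal O$ and for all $j$,
\[
\eta_0\|\nabla F_j\|\le1,\qquad\eta_0\|\nabla^2F_j\|\le\tfrac12 .
\]
Each step is then a diffeomorphism of $\mathcal O$ onto its image, and a step within $\mathcal O$ decreases $F_j$ by at least $\frac\eta2\|\U_j\|^2$. Thus $\eta^2\sum_j\|\U_j\|^2\le2\eta F^*$ for as long as the iterates stay in $\mathcal O$. By \eqref{eq:Bdisc} and induction, they stay in $\mathcal K$.

\emph{Convergence.} Consider any sequence of iterates that stays in $\mathcal O$. Let $\LL_\infty$ be the limit of the non-increasing sequence $F_j(\W^{(j)})$, and put $u_j=t_j(F_j(\W^{(j)})-\LL_\infty)\ge0$. Since $\|\nabla\LL(\W^{(j+1)})\|\le C(\|\U_j\|+t_j^{-1})$, the argument for \eqref{eq:young} gives, for large $j$,
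\[
u_{j+1}-u_j\le-\tfrac\eta2t_j\|\U_j\|^2+\eta\big(\LL(\W^{(j+1)})-\LL_\infty\big)\le-\tfrac\eta4t_j\|\U_j\|^2+Ct_j^{-p}.
\]
Hence $\sum_jt_j\|\U_j\|^2<\infty$. As $2c\le1$, \eqref{eq:Bdisc} now shows that $t_j^{2c}\BB^{(j)}$ is bounded. The dyadic argument of Lemma~\ref{lem:conv}, with sums in place of integrals, gives convergence to a point of $\CC$.

\emph{Trapped orbits.} Replace \eqref{eq:ext} by the map
\[
(\W,\lambda)\mapsto\big(\W+\eta\U,\ \lambda/(1+\eta\lambda/c)\big).
\]
At $(\bar\W,0)$ with $\bar\W\in\CC\cap\mathcal K$, its derivative is the identity plus $\eta$ times the linearization of \eqref{eq:ext}. So it has the same stable, center and unstable subspaces. In the setting of Section~\ref{sec:nonstrict}, the invariance of its center manifold implies \eqref{eq:inv}, and so Lemma~\ref{lem:normalform} holds. The reduced map is
\begin{equation}\label{eq:redmap}
\xi\mapsto\xi+\eta\mathcal X(\xi,\lambda)+\mathcal Q(\xi,\lambda)[\U,\U],
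\end{equation}
where the bilinear map $\mathcal Q$ depends on $(\xi,\lambda)$ in a $C^1$ way.

Along a trapped orbit, define $v^{(j)}$ as in Lemma~\ref{lem:trapped}, and put $\tau_j=\eta t_j^{-c(N-2)}$. The last term of \eqref{eq:redmap} is $O(|V|^{2N-2}+\lambda^2)$. Hence
\[
v^{(j+1)}=v^{(j)}+\tau_j\Big(-\nabla f(v^{(j)})+o(1)(1+|v^{(j)}|)^{N-1}\Big),\qquad\sum_j\tau_j=\infty .
\]
Since $V\to0$, we have $\tau_j(1+|v^{(j)}|)^{N-2}\to0$. So the second-order Taylor terms of $f$ and $|v|^N$ are $o(1)\tau_j(1+|v^{(j)}|)^{2N-2}$. The bound \eqref{eq:vbal} is unchanged, and \eqref{eq:excursion} therefore holds for difference quotients. If $|v^{(j)}|\ge r_0$ for all large $j$, then $|f(v^{(j)})|^{2/N-1}$ eventually decreases by at least a fixed multiple of $\tau_j$ at each step, which is impossible. Late excursions begin and end in the ball of radius $2r_0$, so $v^{(j)}$ is bounded as before. The increments of $f(v^{(j)})$ then tend to zero, and Euler's identity gives $f(v^{(j)})\to0$.

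\emph{Volume.} Both $\partial_\xi\mathcal X$ and $\partial_\xi\U$ are $O(|V|^{N-2}+|\lambda|)$. Along a trapped orbit, the logarithm of the Jacobian determinant of \eqref{eq:redmap} is therefore
\[
\eta\dv_\xi\mathcal X+O\big(|V|^{2N-4}+\lambda^2\big)=-(2n_b+n_V)\,c\log\frac{t_{j+1}}{t_j}+O\big(t_j^{-cN}+t_j^{-1-c}\big),
\]
where we used $2N-4\ge N$. The error is summable, so the proof of Lemma~\ref{lem:volume} applies. The covering argument in the proof of Theorem~\ref{thm:main}, applied to $\CC\cap\mathcal K$ and with Theorem~\ref{thm:cm} for maps, completes the proof.
\end{proof}

\section{Conclusion}

Weight decay of strength $c/t$ solves the minimum energy problem for linear GNNs from almost every initialization, on every graph and for generic labels. It needs no balanced initialization, no alignment with the data, and no condition on the hidden dimensions. For $H\ge2$, the largest admissible constant is $\frac1{H-1}$.

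Several questions remain open. Theorem~\ref{thm:zas} suggests that neither the lower bound in \eqref{eq:window} nor Assumption (G) is needed for almost everywhere convergence, but we have not proved this. Theorem~\ref{thm:gd} does not cover $H\le2$. Finally, our rates are asymptotic, and it would be useful to bound the time spent near saddle points in terms of the graph.

\end{document}
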